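\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\e}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert #1\Vert_1}
\newcommand{\wal}{\mathrm{wal}}
\newcommand{\pos}{\mathcal{U}}

\title{The limits of super-polynomial accuracy\\ under a random digital shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be analytic on $[0,1]^s$, with $s$ fixed. Pan and Owen showed that a median of linearly scrambled binary nets of $n$ points integrates $f$ with error $O(n^{-c\log(n)/s})$ whenever $c<3\log(2)/\pi^2\approx0.21$. We ask how large $c$ can be when the net is replaced by arbitrary points and real weights, followed by an independent uniform binary digital shift. For root mean squared error the supremum is exactly twice their constant, and an explicit unbiased rule with weights of both signs attains every smaller $c$. With nonnegative weights, and so for every shifted net however it is scrambled, the supremum is at most $\log(2)/(14\zeta(3)-16G)\approx0.32$, where $G$ is Catalan's constant. The earlier limit for digital nets was about $0.72$. Both of our limits extend to the root mean squared error of a median of $o(\log n)$ independently shifted replicates. For convergence in probability we prove a weaker limit, $\exp(-O(\log(n)^5))$, when the absolute weights sum to at most $n$. That last result uses the recent proof of the asymptotic Gotsman--Linial conjecture.
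\end{abstract}

\section{Introduction}

This paper determines how accurate an integration rule can be once its points are given a random digital shift. We estimate $\mu=\int_{[0,1]^s}f(x)\rd x$ by
\begin{equation}\label{eq:rule}
\hat\mu=\sum_{i=1}^n w_if(a_i\oplus D),
\end{equation}
where $\oplus$ adds binary digits modulo $2$ and the digits of $D$ are independent fair bits. The points $a_i$ and real weights $w_i$ are arbitrary. They may be random, provided that they are independent of $D$. The usual scrambled nets of randomized quasi-Monte Carlo (RQMC) have this form.

Our starting point is the theorem of \cite{pan:owen:2023} for $s=1$, extended to $s>1$ by \cite{pan:owen:2024}. They take a median of estimates based on the linear scrambling of \cite{mato:1998}. For analytic $f$ their error is $O(n^{-c\log(n)/s})$ for every $c$ below
$$c_0=\frac{3\log(2)}{\pi^2}\approx0.2107.$$
Their proofs also show that one well chosen scrambling matrix gives a rule~\eqref{eq:rule} with a root mean squared error (RMSE) of that order. They mention redesigned scrambles and other bases as alternatives, and it is natural to wonder what such changes could gain.

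Call $c$ \emph{attainable} if some sequence of rules~\eqref{eq:rule} with $n\to\infty$ has RMSE $O(n^{-c\log(n)/s})$ for every analytic $f$. We prove that the supremum of the attainable values is exactly $2c_0\approx0.4214$. If the weights must be nonnegative, then the supremum is at most
$$c_+=\frac{\log(2)}{14\zeta(3)-16G}\approx0.3189,$$
where $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$ is Catalan's constant. No scramble of the form~\eqref{eq:rule} with equal weights can therefore raise the RMSE constant of Pan and Owen by more than $52\%$, while negative weights can double it. The single integrand $\exp(-x_1-\dots-x_s)$ witnesses both limits.

The main tools come from coding theory. The limit $2c_0$ is a weighted form of the bound of \cite{rao:1947} for orthogonal arrays. The limit $c_+$ is a weighted form of the first linear programming bound of \cite{mrrw:1977}. We derive it by the eigenfunction method of \cite{frie:till:2005} and \cite{navo:samo:2009}, with a test function whose bias varies with the depth of the digit. To reach $2c_0$ we reflect blocks of digits, which halves the degree of the polynomial needed to cancel the remaining errors. Reflections play a similar part in the fully symmetric rules of \cite{genz:1986}, and \cite{owen:2008} combines local reflections with scrambled nets.

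The strongest earlier limits that we know of for arbitrary nets have the constant $1/(2\log(2))\approx0.7213$. \cite{yosh:2014} obtains it for the Walsh figure of merit of a binary digital net, matching in order the existence result of \cite{mats:yosh:2013}. \cite{mats:ohor:yosh:2016} show that this figure of merit is comparable to the error of the unshifted net on an exponential function, and we borrow their test integrand. \cite{suzu:2017} obtains the same constant for all algorithms on a Walsh space. He uses a dimension count, which we also use in Appendix~\ref{app:real}. Our results give the exact constant for his unweighted binary space and show that rules with nonnegative weights cannot reach it. There are also results on particular scrambles. \cite{pan:2025} bounds the error of random nets from below on the way to confidence intervals, and \cite{goda:suzu:2025} find that medians do not help nested uniform scrambling.

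The paper is arranged as follows. Section~\ref{sec:background} sets up notation and the Walsh expansion of the error. In Section~\ref{sec:bottleneck}, Theorem~\ref{thm:bottleneck} shows that every rule misintegrates some Walsh function of low weight. Section~\ref{sec:mse} turns this into lower bounds on the mean squared error of a single rule and of a median, and it comments on other bases. Section~\ref{sec:construction} constructs the rule that doubles the constant. Section~\ref{sec:probability} treats convergence in probability. The longer proofs are in three appendices.

Some remarks on scope complete this introduction. Gauss rules have positive weights and converge far faster than any of these rates, so the obstacle that we identify is the shift. Our signed rule is there to show that a bound is sharp. Its advantage is asymptotic, and we do not propose it for practical use.

Two gaps remain. For nonnegative weights we place the best constant in $[c_0,c_+]$ but do not determine it. Also, we prove the limits $2c_0$ and $c_+$ for the RMSE of a median of $o(\log n)$ shifted rules. For larger numbers of replicates, such as those used by Pan and Owen, and for convergence in probability, our bounds on shifted rules are weaker. For nets without a shift, the limit $c_+$ holds surely and for any number of replicates.

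\section{Notation and background}\label{sec:background}

The dimension $s\ge1$ is fixed, and implied constants may depend on it. Logarithms are natural unless marked otherwise. We write $m=\log_2(n)$, which need not be an integer, and we put
$$\lambda=c_0\log(2)\approx0.1460\qquad\text{and}\qquad\lambda_+=c_+\log(2)\approx0.2211.$$
The rates $2^{-\gamma m^2/s}$ and $n^{-c\log(n)/s}$ are equal when $\gamma=c\log(2)$.

A digit position is a pair $u=(j,\ell)$ with $1\le j\le s$ and $\ell\ge1$. Its depth is $\ell(u)=\ell$. We use $\pos$ for the set of all positions and $\pos_K$ for those of depth at most $K$. A bit array $x\in\{0,1\}^{\pos}$ represents the point whose $j$'th coordinate is $\sum_\ell2^{-\ell}x_{(j,\ell)}$, and $f(x)$ is the value of $f$ at that point. In~\eqref{eq:rule}, both $a_i$ and $D$ are bit arrays. The operator $\sigma_u$ replaces a function $g$ by $g$ evaluated with bit $u$ flipped.

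For finite $L\subset\pos$, including $L=\varnothing$, let $|L|$ be its cardinality and let
$$\norm{L}=\sum_{u\in L}\ell(u),\qquad \wal_L(x)=\prod_{u\in L}(-1)^{x_u},\qquad \hat f(L)=\e\bigl(f(D)\wal_L(D)\bigr).$$
The quantity $\norm{L}$ is known as the Dick weight of $L$.

A \emph{rule} is a list of $n$ points $a_i$ and weights $w_i$. It is \emph{positive} if all $w_i\ge0$. We do not require the weights to sum to one. Its error on $\wal_L$, before the shift, is
$$\Delta(L)=\sum_{i=1}^nw_i\wal_L(a_i)-\one\{L=\varnothing\}.$$
If $f$ is continuous and $\sum_L|\hat f(L)|<\infty$, then $f$ equals its Walsh series at every bit array, and so
\begin{equation}\label{eq:decomp}
\hat\mu-\mu=\sum_L\Delta(L)\hat f(L)\wal_L(D).
\end{equation}

A digital net in base $2$ has integer $m$ and $w_i=2^{-m}$. It is specified by one row vector in $\mathbb{F}_2^m$ for each position. Here $\Delta(L)=1$ if $L$ is nonempty and its rows sum to zero, and $\Delta(L)=0$ otherwise. We call the sets with $\Delta(L)=1$ the dual sets of the net.

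Any matrix scramble that ends with a uniform digital shift is of the form~\eqref{eq:rule}, whatever the distribution of the matrix. The nested uniform scramble of \cite{owen:1995} and the higher order scramble of \cite{dick:2011}, in base $2$, are covered too, because a further independent shift leaves the joint distribution of their points unchanged.

We write $\hat\mu^{(k)}$ for the median of $2k-1$ estimates~\eqref{eq:rule}. Their shifts are independent of each other and of all the rules. The rules themselves may be equal, different or dependent.

\begin{lemma}\label{lem:count}
Every $L$ has $|L|\le\sqrt{2s\norm{L}}$. For $N>0$, the number of $L$ with $\norm{L}\le N$ is at most $\exp(\pi\sqrt{sN/3})$.
\end{lemma}
\begin{proof}
If $L$ has $\kappa_j$ positions in coordinate $j$, then $\norm{L}\ge\sum_j\kappa_j^2/2\ge|L|^2/(2s)$. For $t>0$, the number of sets is at most
$$e^{tN}\prod_{\ell\ge1}(1+e^{-t\ell})^s\le\exp\Bigl(tN+\frac st\int_0^\infty\log(1+e^{-x})\rd x\Bigr)=\exp\Bigl(tN+\frac{s\pi^2}{12t}\Bigr).$$
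Now minimize over $t$.
\end{proof}

The next lemma is known; see \cite{yosh:2015} and \cite{pan:owen:2024}. We include its short proof.

\begin{lemma}\label{lem:tail}
Let $f$ be analytic on a neighborhood of $[0,1]^s$. Then $\hat f(L)$ is $(-1)^{|L|}2^{-\norm{L}-|L|}$ times an average of values of a partial derivative of $f$ of order $|L|$. As $W\to\infty$,
$$\sum_{\norm{L}>W}|\hat f(L)|\le2^{-W+O(\sqrt W\log W)},$$
with an implied constant depending on $f$.
\end{lemma}
\begin{proof}
Fix the bits of $D$ outside $L$ and average $f(D)\wal_L(D)$ over those in $L$. The result is $(-1/2)^{|L|}$ times an iterated forward difference of $f$ with steps $2^{-\ell(u)}$ for $u\in L$. Writing each difference as an integral gives the first claim.

By Cauchy's estimates there are $A$ and $\alpha\ge1$ such that all partial derivatives of order $d$ are bounded by $A\alpha^dd!$. By Lemma~\ref{lem:count}, the sets with $\norm{L}=N\ge2$ then contribute at most $2^{-N+C\sqrt N\log N}$ for a constant $C$. The ratio of successive bounds tends to $1/2$, so their sum over $N>W$ has the order of its first term.
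\end{proof}

Our test integrand is $f_*(x)=\exp(-x_1-\dots-x_s)$, where $x_1,\dots,x_s$ are the real coordinates. Its integral is $\mu=(1-e^{-1})^s$. It is a product over the digits:
$$f_*(x)=\mu\prod_{u\in\pos}\bigl(1+\rho_u(-1)^{x_u}\bigr),\qquad\rho_u=\tanh(2^{-\ell(u)-1}).$$
We have $2^{-\ell(u)-2}\le\rho_u\le2^{-\ell(u)-1}$. Hence $\hat f_*(L)=\mu\rho_L$, where
\begin{equation}\label{eq:rho}
\rho_L=\prod_{u\in L}\rho_u\ge2^{-\norm{L}-2\sqrt{2s\norm{L}}}.
\end{equation}

The product form lets us condition on part of the shift. For a finite set $I\subset\pos$, define
$$w_i'=w_i\prod_{u\notin I}\bigl(1+\rho_u(-1)^{a_{iu}+D_u}\bigr).$$
Then $w_i'$ has the sign of $w_i$, it satisfies $|w_i'|\le e^{s/2}|w_i|$, and it does not involve the bits of $D$ in $I$. Let $\Delta'$ be defined like $\Delta$ using the weights $w_i'$. For $f=f_*$,
\begin{equation}\label{eq:condition}
\frac{\hat\mu-\mu}{\mu}=\sum_{i=1}^nw_i'\prod_{u\in I}\bigl(1+\rho_u(-1)^{a_{iu}+D_u}\bigr)-1=\sum_{L\subseteq I}\Delta'(L)\rho_L\wal_L(D).
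\end{equation}

\section{A bottleneck for every rule}\label{sec:bottleneck}

By~\eqref{eq:decomp}, a set $L$ with $\Delta(L)$ not too small contributes an error of roughly $2^{-\norm{L}}$. The question is how small a value of $\norm{L}$ is unavoidable.

Consider a digital net with $s=1$. Its first $m+1$ rows are linearly dependent, so some dual set has $\norm{L}\le(m+1)(m+2)/2$. This is the bound of \cite{yosh:2014}. The pigeonhole principle does better. Among any $n+1$ sets, two have the same row sum, and their symmetric difference is a dual set. The partition count of \cite{pan:owen:2023} supplies $n+1$ sets of Dick weight at most $(\lambda+o(1))m^2$. Some dual set therefore has Dick weight at most $(2\lambda+o(1))m^2$.

Our first theorem shows that this conclusion needs neither linear structure nor equal weights, and that nonnegativity of the weights forces a stronger one.

\begin{theorem}\label{thm:bottleneck}
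Let $\gamma>2\lambda$. There are $T$ and $n_0$, depending only on $\gamma$ and $s$, such that for every rule with $n\ge n_0$ points, some $L\subseteq\pos_{Tm}$ satisfies
\begin{equation}\label{eq:bottleneck}
\norm{L}\le\frac{\gamma m^2}s\qquad\text{and}\qquad|\Delta(L)|\ge\frac1{2n}.
\end{equation}
For positive rules, the same holds for every $\gamma>\lambda_+$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:real} for real weights and Appendix~\ref{app:positive} for positive rules.
\end{proof}

For digital nets, this replaces Yoshiki's constant $1/2$ by $\lambda_+\approx0.2211$.

\begin{corollary}\label{cor:nets}
Let $\gamma>\lambda_+$ and let $m$ be large enough, depending on $\gamma$ and $s$. Every digital net in base $2$ with $2^m$ points has a dual set with $\norm{L}\le\gamma m^2/s$. Without a shift, it overestimates the integral of $f_*$ by at least $2^{-\gamma m^2/s}$. So does any mean or median of any number of such unshifted nets.
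\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:bottleneck} with some $\gamma'\in(\lambda_+,\gamma)$. The resulting $L$ has $\Delta(L)\ne0$, so it is a dual set. When $D=0$ and $f=f_*$, every term of~\eqref{eq:decomp} is nonnegative. By~\eqref{eq:rho}, the term for $L$ is at least $2^{-\gamma'm^2/s-O(m)}$.
\end{proof}

\section{Lower bounds on the mean squared error}\label{sec:mse}

For a single rule, a lower bound follows from Theorem~\ref{thm:bottleneck} by Parseval's identity. A median can ignore rare outcomes, so for it we must also show that large errors are not too rare. This is where we use the restriction $L\subseteq\pos_{Tm}$.

\begin{theorem}\label{thm:mse}
Let $f=f_*$ and $\gamma>2\lambda$. There are $C$ and $n_0$, depending only on $\gamma$ and $s$, such that
$$\e\bigl((\hat\mu^{(k)}-\mu)^2\bigr)\ge4^{-\gamma m^2/s}\,n^{-Ck}$$
for all $n\ge n_0$, all $k\ge1$ and all choices of the $2k-1$ rules. If the rules are positive, then the same holds for every $\gamma>\lambda_+$.
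\end{theorem}
\begin{proof}
By conditioning, we may suppose that the rules are not random. Choose $\gamma'<\gamma$ above the relevant threshold, take $T$ from Theorem~\ref{thm:bottleneck} for $\gamma'$, and let $I=\pos_{Tm}$.

Consider one replicate, and fix the bits of its shift outside $I$. We apply Theorem~\ref{thm:bottleneck} to the rule with weights $w_i'$, which is positive if the original rule is. Together with~\eqref{eq:rho}, it shows that one Walsh coefficient in~\eqref{eq:condition} has
$$|\Delta'(L)|\rho_L\ge2^{-\gamma'm^2/s-O(m)}.$$
A function on $\{0,1\}^I$ is somewhere at least as large in absolute value as any one of its Walsh coefficients. For large $n$, at least one of the $2^{|I|}\le n^{sT}$ values of the remaining bits therefore gives $|\hat\mu-\mu|\ge\eta$, where $\eta=2^{-\gamma m^2/s}$. Thus $\Pr(|\hat\mu-\mu|\ge\eta)\ge n^{-sT}$.

Put $C=sT+1$. For each replicate, one of the events $\hat\mu\ge\mu+\eta$ and $\hat\mu\le\mu-\eta$ has probability at least $n^{-C}$. Some $k$ of the $2k-1$ replicates have such an event on the same side of $\mu$. By independence, these $k$ events occur together with probability at least $n^{-Ck}$. When they do, $|\hat\mu^{(k)}-\mu|\ge\eta$.
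\end{proof}

\begin{corollary}\label{cor:rmse}
Let $f=f_*$, and suppose that $k=o(m)$, which includes a single rule. For every $c>2c_0$, the RMSE of $\hat\mu^{(k)}$ is at least $n^{-c\log(n)/s}$ for all large $n$. If the rules are positive, then this holds for every $c>c_+$.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:mse} with $\gamma$ strictly between the threshold and $c\log(2)$, and note that $n^{-Ck}=2^{-o(m^2)}$.
\end{proof}

When $k=O(m)$, Theorem~\ref{thm:mse} still gives an RMSE of at least $n^{-O(\log n)}$, with a larger constant.

\begin{remark}
The case $k=1$ applies to each fixed net. It bounds the variance of a linearly scrambled net from below, conditionally on \emph{every} value of the scrambling matrix. \cite{pan:owen:2023} control their median by applying Chebyshev's inequality to that conditional variance. An argument of that kind cannot give a constant above $c_+$, whatever the distribution of the matrix and the number of replicates.
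\end{remark}

\begin{remark}
For $k=1$ there is nothing special about $f_*$. Given the rule, \eqref{eq:decomp} shows that the mean squared error is $\sum_L\Delta(L)^2\hat f(L)^2$. Corollary~\ref{cor:rmse} with $k=1$ therefore holds for any analytic $f$ with $|\hat f(L)|\ge2^{-\norm{L}-O(1+|L|)}$. By Lemma~\ref{lem:tail}, this includes the function $x\exp(x)$ from the numerical example of \cite{pan:owen:2023}.
\end{remark}

We end this section by checking that a shift in a base $b\ge3$, with digits added modulo $b$, cannot give a single rule a constant as large as $2c_0$. Put
$$I_b=\int_0^\infty\log\bigl(1+(b-1)e^{-x}\bigr)\rd x.$$
A Walsh index in base $b$ is a set $L$ with one of $b-1$ nonzero labels at each position, and its Dick weight is $\norm{L}$. The weight of a difference of two indices is at most the sum of their weights. In Lemma~\ref{lem:manysets}, the labels replace $e^{-x}$ by $(b-1)e^{-x}$ in both integrals, whose common limit becomes $I_b$ in place of $\pi^2/12$. That lemma then supplies $n+1$ indices of weight at most $(1+\epsilon)\log(n)^2/(4sI_b)$, for any $\epsilon>0$ and large $n$. Using $|g|^2$ for $g^2$ in Appendix~\ref{app:real} gives an index of at most twice that weight with $|\Delta|\ge1/(2n)$.

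A labeled position of depth $\ell$ multiplies the Walsh coefficient of $f_*$ by $(1-z)/(1-z\omega)$, where $z=\exp(-b^{-\ell})$ and $\omega$ is a root of unity. This factor has modulus at least $b^{-\ell}/4$. By Parseval's identity, the RMSE is eventually at least $n^{-c\log(n)/s}$ for every $c>\log(b)/(2I_b)$. Finally, for $0<v<1$ the function $t\mapsto\log(1-v+ve^t)$ is strictly convex and vanishes at $0$. Taking $t=\log(b)$ and $v=e^{-x}$ shows that $I_b/\log(b)$ is strictly increasing in $b$. Hence $\log(b)/(2I_b)<\log(2)/(2I_2)=2c_0$.

\section{A rule that doubles the constant}\label{sec:construction}

Here we show that the limit $2c_0$ is sharp.

\begin{theorem}\label{thm:double}
For every large $n$ there is an explicit nonrandom rule with at most $n$ points, $\sum_iw_i=1$ and $\sum_i|w_i|\le n$, with the following property. For every $f$ analytic on a neighborhood of $[0,1]^s$ and every value of $D$,
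$$|\hat\mu-\mu|\le2^{-2\lambda m^2/s+O(m^{3/2}\sqrt{\log m})}.$$
The implied constant depends only on $f$ and $s$.
\end{theorem}

Since the weights sum to one, this estimate is unbiased for every integrable $f$.

To prove the theorem we make $\Delta(L)=0$ whenever $\norm{L}\le W$. A random net does this with about as many points as there are such sets. We will use about as many points as there are sets with $\norm{L}\le W/2$.

The idea is easiest to see on one block of $K$ digits. Averaging a rule with its image under a flip of the whole block makes it exact for every $L$ in the block with $|L|$ odd. To remove the sizes $2,4,\dots,2t$ we then need a polynomial in $|L|$ of degree only $t$, and such a polynomial can be realized by flipping at most $t$ digits at a time. For $t=1$, we put weight $1-K/4$ on the origin and weight $1/4$ on each single flip, and then average with the flipped copy. These $2K+2$ points are exact for all $L$ in the block with $|L|\le3$. For the Dick weight we use several blocks, each of nearly constant depth.

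\begin{lemma}\label{lem:design}
Let $W\ge1$ and $0<\epsilon\le1$. There is an explicit rule with $\Delta(L)=0$ whenever $\norm{L}\le W$, whose points have nonzero bits only in $\pos_W$. Both its number of points and $\sum_i|w_i|$ are at most
$$2^r\exp\Bigl(\pi\sqrt{s(1+\epsilon)W/6}\Bigr),\qquad\text{where}\quad r\le1+\frac{\log(W)}{\log(1+\epsilon)}.$$
\end{lemma}
\begin{proof}
Group the positions in $\pos_W$ by the integer part of $\log(\ell(u))/\log(1+\epsilon)$. Call the nonempty groups $B_1,\dots,B_r$, and let $\theta_j$ be the least depth in $B_j$. Every depth in $B_j$ is at most $(1+\epsilon)\theta_j$. Let $\mathcal T$ be the set of integer vectors $t=(t_1,\dots,t_r)$ with
$$0\le2t_j\le|B_j|\quad\text{for all $j$}\qquad\text{and}\qquad\sum_{j=1}^r2t_j\theta_j\le W.$$
If $t\in\mathcal T$ and $0\le t'\le t$ componentwise, then $t'\in\mathcal T$. Define the commuting operators
$$E_j=\frac12\Bigl(1+\prod_{u\in B_j}\sigma_u\Bigr),\qquad N_j=\sum_{u\in B_j}\frac{1-\sigma_u}2,$$
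and
\begin{equation}\label{eq:Q}
Q=\Bigl(\prod_{j=1}^rE_j\Bigr)\sum_{t\in\mathcal T}\prod_{j=1}^r(-1)^{t_j}\binom{N_j/2}{t_j},
\end{equation}
where each binomial coefficient is read as a polynomial in its upper argument. Expanding~\eqref{eq:Q} with $\sigma_u^2=1$ gives $Q=\sum_Sw_S\prod_{u\in S}\sigma_u$. Our rule puts weight $w_S$ on the bit array with ones exactly in $S$, so that $\hat\mu=(Qf)(D)$.

First we check exactness. Each $\wal_L$ is an eigenfunction of all these operators. Its eigenvalue is $|L\cap B_j|$ for $N_j$, and it is $\one\{|L\cap B_j|\text{ is even}\}$ for $E_j$. For $Q$ it is $\Delta(L)+\one\{L=\varnothing\}$. Suppose that $\norm{L}\le W$, so that $L\subseteq\pos_W$. If some $|L\cap B_j|$ is odd, then $L\ne\varnothing$ and the eigenvalue of $Q$ is zero. Otherwise, the vector with entries $v_j=|L\cap B_j|/2$ lies in $\mathcal T$. Only terms with $t\le v$ contribute to~\eqref{eq:Q}, and all of those are present. The eigenvalue is then
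$$\prod_{j=1}^r\sum_{t_j=0}^{v_j}(-1)^{t_j}\binom{v_j}{t_j}=\one\{v=0\}=\one\{L=\varnothing\}.$$
In both cases $\Delta(L)=0$.

Next we count points. Let $\mathcal S$ consist of the $S\subseteq\pos_W$ with $(|S\cap B_1|,\dots,|S\cap B_r|)\in\mathcal T$. These sets have $\norm{S}\le(1+\epsilon)W/2$, so Lemma~\ref{lem:count} gives
$$|\mathcal S|=\sum_{t\in\mathcal T}\prod_{j=1}^r\binom{|B_j|}{t_j}\le\exp\Bigl(\pi\sqrt{s(1+\epsilon)W/6}\Bigr).$$
A polynomial of degree $t_j$ in $N_j$ flips at most $t_j$ bits of $B_j$ at a time. The sum over $t$ in~\eqref{eq:Q} therefore involves only sets in $\mathcal S$. Each factor $E_j$ at most doubles the number of terms, leaving at most $2^r|\mathcal S|$ points.

Finally, the sum of the absolute coefficients of such an operator is a submultiplicative norm. It equals $1$ for $E_j$, and it is at most $|B_j|/2+h$ for $N_j/2-h$ when $h\ge0$. The norm of $\binom{N_j/2}{t_j}$ is thus at most
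$$\frac1{t_j!}\prod_{h=0}^{t_j-1}\Bigl(\frac{|B_j|}2+h\Bigr)\le\frac1{t_j!}\prod_{h=0}^{t_j-1}\bigl(|B_j|-t_j+1+h\bigr)=\binom{|B_j|}{t_j},$$
because $2t_j\le|B_j|$. It follows that $\sum_S|w_S|\le|\mathcal S|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:double}]
Apply Lemma~\ref{lem:design} with
$$\epsilon=\sqrt{\log(m)/m}\qquad\text{and}\qquad W=(1-11\epsilon)\,2\lambda m^2/s.$$
For large $m$ we have $1\le W\le m^2$ and $\log(1+\epsilon)\ge\epsilon/2$. Then $r\le1+4\log(m)/\epsilon\le5\epsilon m$. Also,
$$\pi\sqrt{s(1+\epsilon)W/6}=m\log(2)\sqrt{(1+\epsilon)(1-11\epsilon)}\le(1-5\epsilon)m\log(2).$$
The number of points and $\sum_i|w_i|$ are therefore at most $2^m=n$. The weights sum to one because $\Delta(\varnothing)=0$, and $|\Delta(L)|\le n$ for all other $L$. By~\eqref{eq:decomp} and Lemma~\ref{lem:tail},
$$|\hat\mu-\mu|\le n\sum_{\norm{L}>W}|\hat f(L)|\le2^{-W+O(m\log m)},$$
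which is the claimed bound.
\end{proof}

Theorem~\ref{thm:double} and Corollary~\ref{cor:rmse} show that the supremum of the attainable constants is $2c_0$.

The same arguments settle a worst case problem that involves no shift. Consider the Walsh series on $[0,1)^s$ with $|\hat f(L)|\le2^{-\norm{L}}$ for all $L$, where points are given the expansions that do not end in ones. This class is the unit ball of the space $\mathcal W_{s,\boldsymbol 0,2}$ of \cite{suzu:2017}. Let $e(n)$ be the infimum of the worst case error over all algorithms that apply an arbitrary function to the values of $f$ at $n$ fixed points. Let $e_+(n)$ be the infimum over positive rules. Theorem 4.1 of \cite{suzu:2017} shows that $-\log_2e(n)$ has order $m^2$ and is at most $(1/2+o(1))m^2/s$.

\begin{corollary}\label{cor:walsh}
As $n\to\infty$ with $s$ fixed,
$$e(n)=2^{-(2\lambda+o(1))m^2/s}\qquad\text{and}\qquad e_+(n)\ge2^{-(\lambda_++o(1))m^2/s}.$$
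In particular, $e_+(n)/e(n)$ grows faster than any power of $n$.
\end{corollary}
\begin{proof}
The worst case error of an unshifted rule is $\sum_L2^{-\norm{L}}|\Delta(L)|$. Theorem~\ref{thm:bottleneck} then gives the bound on $e_+(n)$. For the rule of Theorem~\ref{thm:double}, Lemma~\ref{lem:count} bounds this sum by $2^{-W+O(m)}$, which gives the upper bound on $e(n)$.

For the lower bound, take $\gamma>2\lambda$ and the function $g$ of Appendix~\ref{app:real}. The Walsh coefficients of $g^2$ are at most $1$ in absolute value, and they vanish when $\norm{L}>\gamma m^2/s$. The two functions $\pm2^{-\gamma m^2/s}g^2$ thus belong to the class. Both vanish at all $n$ points, and their integrals are $\pm2^{-\gamma m^2/s}$.
\end{proof}

\section{Convergence in probability}\label{sec:probability}

The proof of Theorem~\ref{thm:mse} finds a large error only with probability $n^{-C}$. It leaves open the possibility of a rule that is vastly more accurate for nearly all shifts. Here we show that errors as small as $\exp(-n^\epsilon)$ cannot be typical, provided that the weights are not too large.

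We need one outside result, the asymptotic form of the Gotsman--Linial conjecture. It is proved in the recent preprint \cite{openai:2026}, and no other section depends on it. It states that if $P$ is a real polynomial of degree at most $d$ on $\{-1,1\}^K$, where $1\le d\le K$, and $A=\{z\mid P(z)\ge0\}$, then
\begin{equation}\label{eq:GL}
\sum_{u=1}^K\Pr\bigl(\one\{z\in A\}\ne\one\{z^u\in A\}\bigr)\le8d\sqrt K.
\end{equation}
Here $z$ is uniform and $z^u$ is $z$ with the sign of entry $u$ reversed.

\begin{theorem}\label{thm:probability}
Let $f=f_*$ and $q=\lfloor m\rfloor+1$. For every rule with $\sum_i|w_i|\le n$ and every integer $K\ge s$,
$$\Pr\bigl(|\hat\mu-\mu|\le\mu\,2^{-3Kq}\bigr)\le\frac{64q^2}{\sqrt K}.$$
\end{theorem}
\begin{proof}
See Appendix~\ref{app:probability}.
\end{proof}

The condition on the weights holds for all equal weight rules and for the rule of Theorem~\ref{thm:double}.

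\begin{corollary}\label{cor:probability}
Let $f=f_*$, $n\ge2$ and $0<\delta<1$, and suppose that each of the $2k-1$ rules has $\sum_i|w_i|\le n$. There is a constant $C$, depending only on $s$, such that
$$\Pr\bigl(|\hat\mu^{(k)}-\mu|\ge2^{-Ck^2m^5/\delta^2}\bigr)\ge1-\delta.$$
\end{corollary}
\begin{proof}
The median equals one of the replicates. Apply Theorem~\ref{thm:probability} to each of them with $K=s+\lceil(128kq^2/\delta)^2\rceil$, take a union bound, and use $q\le2m$.
\end{proof}

If $k$ is bounded by a power of $\log(n)$, then the typical error of such a median is at least $\exp(-\log(n)^{O(1)})$. We do not know whether the power $5$ can be lowered to $2$.

\appendix

\section{Proof of Theorem~\ref{thm:bottleneck} for real weights}\label{app:real}

We need a converse to Lemma~\ref{lem:count} that uses only digits of depth $O(m)$.

\begin{lemma}\label{lem:manysets}
Let $\gamma>2\lambda$. There is a constant $T$ such that, for all large $n$, more than $n$ sets $S\subseteq\pos_{Tm}$ have $\norm{S}\le\gamma m^2/(2s)$.
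\end{lemma}
\begin{proof}
Let $R=m\sqrt{6\gamma}/(\pi s)$, so that
\begin{equation}\label{eq:R}
\frac{\pi^2}{12}sR^2=\frac{\gamma m^2}{2s}\qquad\text{and}\qquad\frac{\pi^2}6sR=\sqrt{\frac\gamma{2\lambda}}\,\log(n).
\end{equation}
The integrals
$$\alpha_\tau=\int_0^\tau\frac{xe^{-x}}{1+e^{-x}}\rd x\qquad\text{and}\qquad\beta_\tau=\int_0^\tau\log(1+e^{-x})\rd x$$
both increase strictly to $\pi^2/12$ as $\tau\to\infty$. By~\eqref{eq:R} we can fix $\tau$ so that $sR(\alpha_\tau+\beta_\tau)/\log(n)$, which does not depend on $n$, exceeds $1$.

Draw a random $S\subseteq\pos_{\tau R}$ with probability $e^{-\norm{S}/R}/Z$, where $Z$ is the normalizing constant. The positions are then included independently, position $u$ with probability $1/(1+e^{\ell(u)/R})$. Convergence of Riemann sums gives
$$\log(Z)=sR(\beta_\tau+o(1))\qquad\text{and}\qquad\e(\norm{S})=sR^2(\alpha_\tau+o(1)).$$
The variance of $\norm{S}$ is $O(R^3)$. By Chebyshev's inequality, $\norm{S}$ is within $R^{7/4}$ of its mean with probability at least $1/2$ for large $n$.

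Each set in that range has probability $\exp(-sR(\alpha_\tau+\beta_\tau+o(1)))$, so there are more than $n$ of them for large $n$. They all have $\norm{S}\le\gamma m^2/(2s)$ for large $n$, by~\eqref{eq:R} and $\alpha_\tau<\pi^2/12$. We take $T=\tau R/m$.
\end{proof}

Now let $\mathcal A$ consist of $n+1$ of the sets in Lemma~\ref{lem:manysets}. A homogeneous system of $n$ linear equations in $n+1$ unknowns has a nonzero solution. Hence there is a real function
$$g=\sum_{S\in\mathcal A}g_S\wal_S\qquad\text{with}\qquad\sum_{S\in\mathcal A}g_S^2=1$$
that vanishes at $a_1,\dots,a_n$. Since $\wal_S\wal_{S'}=\wal_{S\triangle S'}$,
$$\sum_{S,S'\in\mathcal A}g_Sg_{S'}\Delta(S\triangle S')=\sum_{i=1}^nw_ig(a_i)^2-\sum_{S\in\mathcal A}g_S^2=-1.$$
By Cauchy--Schwarz, $\sum_{S,S'}|g_Sg_{S'}|\le n+1\le2n$. Therefore some $L=S\triangle S'$ has $|\Delta(L)|\ge1/(2n)$. This $L$ is contained in $\pos_{Tm}$, and $\norm{L}\le\norm{S}+\norm{S'}\le\gamma m^2/s$. \qed

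\section{Proof of Theorem~\ref{thm:bottleneck} for positive rules}\label{app:positive}

The constant $\lambda_+$ comes from the integral
$$J=\int_0^\infty\frac{y^2\rd y}{\sinh(y)\cosh(y)^2}=\int_0^\infty\frac{y^2\rd y}{\sinh(y)}-\int_0^\infty\frac{2y\rd y}{\cosh(y)}=\frac72\zeta(3)-4G.$$
The first step uses $1=\cosh^2-\sinh^2$ and an integration by parts. The second expands $1/\sinh(y)$ and $1/\cosh(y)$ in powers of $e^{-y}$. Thus $\lambda_+=\log(2)^2/(4J)$.

Given $\gamma>\lambda_+$, fix $\delta>0$ with $(1+2\delta)^2\lambda_+<\gamma$. Define $R$ by
\begin{equation}\label{eq:Rplus}
2JsR=(1+2\delta)\log(n),\qquad\text{so that}\qquad JsR^2=(1+2\delta)^2\lambda_+\frac{m^2}s.
\end{equation}
Let $I=\{u\mid\ell(u)<2R\}$. Then $I\subseteq\pos_{Tm}$ for the constant $T=2R/m$.

We work with functions on $\{0,1\}^I$, and we restrict the points $a_i$ to their bits in $I$. Probabilities, inner products and the norm $\Vert\cdot\Vert$ refer to the uniform distribution unless we say otherwise. The operator
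$$H=\sum_{u\in I}\ell(u)\frac{1-\sigma_u}2$$
is symmetric, commutes with shifts, and satisfies
\begin{equation}\label{eq:energy}
\langle g,Hg\rangle=\frac14\sum_{u\in I}\ell(u)\Vert g-\sigma_ug\Vert^2=\sum_{L\subseteq I}\norm{L}\,\hat g(L)^2.
\end{equation}
For nonempty $A\subseteq\{0,1\}^I$, let $\Lambda(A)$ be the minimum of $\langle g,Hg\rangle/\Vert g\Vert^2$ over nonzero $g$ that vanish outside $A$. We first find a small set with a small value of $\Lambda$.

\begin{lemma}\label{lem:smallset}
For large $n$ there is a nonempty $A\subseteq\{0,1\}^I$ with $\Pr(A)\le n^{-1-\delta}$ and $\Lambda(A)\le(1+o(1))JsR^2$.
\end{lemma}
\begin{proof}
The function $\xi(y)=2y/\sinh(y)$ decreases from $2$ to $0$ on $(0,\infty)$. For $u\in I$, define $y_u$ by $\xi(y_u)=\ell(u)/R$, and let
$$p(x)=\prod_{u\in I}\frac{\exp\bigl(y_u(-1)^{x_u}\bigr)}{\cosh(y_u)}.$$
This is a probability density with respect to the uniform distribution. Put
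$$h(y)=y\tanh(y)-\log\cosh(y)\qquad\text{and}\qquad v(y)=\frac12\Bigl(1-\frac1{\cosh(y)}\Bigr).$$
Both functions are bounded and vanish at $0$. Their derivatives are $h'(y)=y/\cosh(y)^2$ and $v'(y)=\sinh(y)/(2\cosh(y)^2)$.

Under $p$, the signs $(-1)^{x_u}$ are independent with means $\tanh(y_u)$. So under $p$, the variable $\log(p)$ has mean $\sum_uh(y_u)$ and variance $\sum_uy_u^2/\cosh(y_u)^2\le|I|=O(\log n)$. Also $\langle\sqrt p,\sigma_u\sqrt p\rangle=1/\cosh(y_u)$, which gives $\langle\sqrt p,H\sqrt p\rangle=\sum_u\ell(u)v(y_u)$. Passing from Riemann sums to integrals and then integrating by parts,
\begin{align*}
\frac1{sR}\sum_{u\in I}h(y_u)&\to\int_0^2h(\xi^{-1}(t))\rd t=\int_0^\infty\xi(y)h'(y)\rd y=2J,\\
\frac1{sR^2}\sum_{u\in I}\ell(u)v(y_u)&\to\int_0^2t\,v(\xi^{-1}(t))\rd t=\int_0^\infty\frac{\xi(y)^2}2v'(y)\rd y=J.
\end{align*}
By~\eqref{eq:Rplus} and Chebyshev's inequality, $\log(p)/\log(n)\to1+2\delta$ in probability under $p$.

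Let $\theta=n^{1+\delta}$ and $A=\{x\mid p(x)>\theta\}$. Markov's inequality gives $\Pr(A)\le1/\theta$. The function $g_0=\max(\sqrt p-\sqrt\theta,0)$ vanishes outside $A$. It is a $1$-Lipschitz function of $\sqrt p$, so by~\eqref{eq:energy},
$$\langle g_0,Hg_0\rangle\le\langle\sqrt p,H\sqrt p\rangle=(1+o(1))JsR^2.$$
Finally, $\Vert g_0\Vert^2$ is the expectation under $p$ of $\max(1-\sqrt{\theta/p},0)^2$. This tends to $1$, because $\theta/p\to0$ in probability under $p$.
\end{proof}

Take $A$ from Lemma~\ref{lem:smallset}, write $\Lambda=\Lambda(A)$, and let $g$ attain the minimum with $\Vert g\Vert=1$. By~\eqref{eq:energy}, replacing $g$ by $|g|$ cannot increase $\langle g,Hg\rangle$, so we may suppose that $g\ge0$. Minimality gives $Hg=\Lambda g$ on $A$. Outside $A$ we have $Hg=-\frac12\sum_u\ell(u)\sigma_ug\le0=\Lambda g$. Thus $Hg\le\Lambda g$ everywhere.

Now take any positive rule and define
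$$\phi(x)=\sum_{i=1}^nw_ig(x\oplus a_i).$$
Because $w_i\ge0$, we have $\phi\ge0$ and $H\phi\le\Lambda\phi$ everywhere. Consequently,
\begin{equation}\label{eq:phienergy}
\sum_{L\subseteq I}\norm{L}\,\hat\phi(L)^2=\langle\phi,H\phi\rangle\le\Lambda\Vert\phi\Vert^2.
\end{equation}

Put $W=\gamma m^2/s$. Suppose that the theorem fails for this rule, so that $|\Delta(L)|<1/(2n)$ for all $L\subseteq I$ with $\norm{L}\le W$. The case $L=\varnothing$ gives $\sum_iw_i\ge1/2$. The cross terms in $\Vert\phi\Vert^2$ are nonnegative, and so
$$\Vert\phi\Vert^2\ge\sum_{i=1}^nw_i^2\ge\frac1{4n}.$$
For $L\ne\varnothing$ we have $\hat\phi(L)=\Delta(L)\hat g(L)$. Therefore
$$\sum_{0<\norm{L}\le W}\hat\phi(L)^2\le\frac1{4n^2}\le\frac{\Vert\phi\Vert^2}n.$$
The function $\phi$ vanishes outside $n$ shifted copies of $A$. By Cauchy--Schwarz,
$$\hat\phi(\varnothing)^2\le n\Pr(A)\Vert\phi\Vert^2\le n^{-\delta}\Vert\phi\Vert^2.$$
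By Parseval's identity, the sets with $\norm{L}>W$ carry at least a fraction $1-n^{-1}-n^{-\delta}$ of $\Vert\phi\Vert^2$. Now~\eqref{eq:phienergy}, Lemma~\ref{lem:smallset} and~\eqref{eq:Rplus} give
$$(1-n^{-1}-n^{-\delta})\frac{\gamma m^2}s\le\Lambda\le(1+o(1))(1+2\delta)^2\lambda_+\frac{m^2}s.$$
Neither side depends on the rule, and by our choice of $\delta$ the inequality is false for all large $n$. \qed

\section{Proof of Theorem~\ref{thm:probability}}\label{app:probability}

We show that the error cannot be small throughout any $q$-dimensional subcube of shifts. We then use~\eqref{eq:GL} to build such a subcube from any large enough set of accurate shifts.

The claim is trivial unless $K>64^2q^4$, so we assume that. Let $I=\{(1,\ell)\mid K<\ell\le2K\}$. Condition on the rule and on the bits of $D$ outside $I$. Write $z_u=(-1)^{D_u}$ and $\varepsilon_{iu}=(-1)^{a_{iu}}$. By~\eqref{eq:condition}, the relative error is
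$$F(z)=\sum_{i=1}^nw_i'\prod_{u\in I}(1+\rho_u\varepsilon_{iu}z_u)-1,$$
where $\sum_i|w_i'|\le ne^{s/2}\le2^{2K}$. Put $\eta=2^{-3Kq}$. We must show that $\Pr(|F|\le\eta)\le64q^2/\sqrt K$. For $V\subseteq I$, let $\e_V$ average over the $z_u$ with $u\in V$, holding the others fixed.

Suppose first that $|V|=q$. Since $2^q>n$, some $b\in\{-1,1\}^V$ differs from every one of the $n$ patterns $(\varepsilon_{iu})_{u\in V}$. Let
$$\psi(z)=\prod_{u\in V}\Bigl(1+\frac{b_uz_u}{\rho_u}\Bigr).$$
Then $\e_V(\psi)=1$, and for each $i$,
$$\e_V\Bigl(\psi\prod_{u\in V}(1+\rho_u\varepsilon_{iu}z_u)\Bigr)=\prod_{u\in V}(1+b_u\varepsilon_{iu})=0.$$
Hence $\e_V(\psi F)=-1$. Because $|\psi|\le2^{(2K+3)q}$ and $K\ge5$, at every $z$ we have
\begin{equation}\label{eq:subcube}
\e_V(F^2)^{1/2}\ge2^{-(2K+3)q}\ge4\eta\qquad\text{whenever }|V|=q.
\end{equation}

Next, let $P$ consist of the terms of $F$ of degree at most $d=3q+1$ in $z$. Since $\sum_{u\in I}\rho_u\le2^{-K-1}$,
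\begin{equation}\label{eq:truncate}
|F-P|\le2^{2K}\sum_{j>d}2^{-(K+1)j}\le2^{2K-K(d+1)}=\eta.
\end{equation}
For $V\subseteq I$, define
$$A_V=\bigl\{z\bigm|\e_V(P^2)(z)\le4\eta^2\bigr\}.$$
By~\eqref{eq:truncate}, the event $|F|\le\eta$ is contained in $A_\varnothing$. By~\eqref{eq:subcube} and~\eqref{eq:truncate}, $A_V$ is empty when $|V|=q$.

Now suppose that $|V|<q$. The polynomial $4\eta^2-\e_V(P^2)$ has degree at most $2d\le K$, so~\eqref{eq:GL} applies to $A_V$ with the bound $16d\sqrt K$. At least $K/2$ positions of $I$ lie outside $V$. One such position $u$ must have
$$\Pr\bigl(\one\{z\in A_V\}\ne\one\{z^u\in A_V\}\bigr)\le\frac{32d}{\sqrt K}.$$
By symmetry, half of this probability comes from $z\in A_V$ and $z^u\notin A_V$. If both $z$ and $z^u$ are in $A_V$, then $z\in A_{V\cup\{u\}}$, because $\e_{V\cup\{u\}}(P^2)(z)$ is the average of $\e_V(P^2)$ at those two points. Therefore
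$$\Pr(A_{V\cup\{u\}})\ge\Pr(A_V)-\frac{16d}{\sqrt K}.$$
Starting from $V=\varnothing$ and taking $q$ such steps, we reach an empty $A_V$. It follows that
$$\Pr(|F|\le\eta)\le\Pr(A_\varnothing)\le\frac{16dq}{\sqrt K}\le\frac{64q^2}{\sqrt K}.$$
Averaging over the rule and the bits outside $I$ finishes the proof. \qed

\end{document}
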